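\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\DeclareMathOperator{\pred}{pred}
\newcommand{\iv}[1]{\llbracket #1 \rrbracket}

\title{On the Consistency of Ordinal Regression Methods\\ for Arbitrary Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support vector ordinal regression and ORBoosting are instances of the generalized all threshold (GAT) surrogate, a weighted sum of binary margin losses with ordered arguments. Pedregosa, Bach and Gramfort characterized its Fisher consistency when the margin loss is convex and the target loss is symmetric and V-shaped, and conjectured that symmetry is not needed. We prove that no condition on the target loss is needed, and we extend the characterization to non-convex margin losses. We then determine when the surrogate admits an excess risk bound. Consider a consistent convex margin loss and a target loss that penalizes every error. A bound exists if and only if the target loss becomes convex after respacing the labels. It fails for the 0-1 loss, and with the logistic or exponential loss no other prediction function restores it. However, once a single scalar offset is tuned, a bound of the same form as in binary classification holds for every target loss. This bound is sharp, and for the 0-1 loss it does not depend on the number of classes. Finally, we show that no convex margin loss is consistent when the thresholds are learned and shared by all inputs, whereas the ramp loss is.
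\end{abstract}

\section{Introduction}

Many methods for predicting an ordered label ask, for each pair of consecutive labels, on which side of this pair the truth lies. They score each answer with a binary margin loss $\varphi$ and constrain the answers to be compatible with each other. Examples include support vector ordinal regression \citep{chu}, ORBoosting \citep{lin06} and the all threshold and immediate threshold losses of \citet{rennie}.

\citet{pbg} gathered these methods into one family, the generalized all threshold (GAT) surrogates. Their main theorem concerns target losses of the form $G(|y-r|)$, where $y$ is the true label, $r$ is the prediction and $G$ is non-decreasing. It states that for convex $\varphi$ the surrogate is Fisher consistent exactly when $\varphi$ is differentiable at $0$ with $\varphi'(0)<0$. They conjectured that the same holds for asymmetric V-shaped losses.

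Fisher consistency concerns exact minimizers only. A learning algorithm returns approximate minimizers, and to control these one needs an excess risk bound. \citet{pbg} obtained such a bound for the absolute error, where the order constraint can be ignored, and noted that their argument does not carry over to the 0-1 loss. In this paper we settle both questions for arbitrary loss matrices. The answers differ: Fisher consistency holds for every loss, while an excess risk bound generally requires fitting one more scalar parameter.

\medskip\noindent{\bfseries Notation}. The set of labels is $\cY=\{1,\dots,k\}$ with $k\ge2$. We write $\Delta^k$ for the set of probability vectors on $\cY$, $\delta_y$ for the point mass at $y$ and $\iv{\cdot}$ for the indicator of a statement. We let
$$\cS:=\{\alpha\in\RR^{k-1}:\alpha_1\le\dots\le\alpha_{k-1}\}.$$
For $\tau\in\RR$, the vector $\alpha-\tau$ has coordinates $\alpha_i-\tau$. The one-sided derivatives of a convex function $\varphi$ are $\varphi'_-$ and $\varphi'_+$.

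\subsection{Problem setting}

Let $(X,Y)$ have distribution $P$ on $\cX\times\cY$, where $\cX$ is an infinite measurable space whose points are measurable. A \emph{loss} is any function $\ell:\cY\times\cY\to\RR$, with $\ell(y,r)$ the cost of predicting $r$ when the label is $y$. It is \emph{strict} if $\ell(y,y)<\ell(y,r)$ whenever $r\ne y$. It is \emph{V-shaped} if each $\ell(y,\cdot)$ is non-increasing up to $y$ and non-decreasing from $y$ on. We use these two properties only in negative results.

A \emph{decision function} is a measurable map $f:\cX\to\cS$. Its values are turned into labels by
$$\pred(\alpha):=1+\sum_{i=1}^{k-1}\iv{\alpha_i<0}.$$
Given a surrogate $\psi:\cY\times\cS\to[0,\infty)$, the risk and the surrogate risk are
$$\cL(f):=\EE\,\ell(Y,\pred(f(X))),\qquad \cA(f):=\EE\,\psi(Y,f(X)).$$
Their infima over all decision functions are $\cL^*$ and $\cA^*$.

\begin{definition}
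The surrogate is \emph{(Fisher) consistent} if, for every $P$, $\cA(f)=\cA^*$ implies $\cL(f)=\cL^*$. It \emph{admits an excess risk bound} if there is a function $\Gamma$, with $\Gamma(x)\to\Gamma(0)=0$ as $x\downarrow0$, such that $\cL(f)-\cL^*\le\Gamma(\cA(f)-\cA^*)$ for every $P$ and $f$.
\end{definition}

\subsection{Full and conditional risk}

For $p\in\Delta^k$ define
$$L(r,p):=\sum_y p_y\ell(y,r),\qquad A(\alpha,p):=\sum_y p_y\psi(y,\alpha),\qquad A^*(p):=\inf_{\alpha\in\cS}A(\alpha,p).$$
The excess conditional risk of a label and the set of Bayes labels are
$$R(r,p):=L(r,p)-\min_jL(j,p),\qquad B(p):=\{r:R(r,p)=0\}.$$
Let $\eta(x)$ be the law of $Y$ given $X=x$. Then $\cL(f)-\cL^*=\EE\,R(\pred(f(X)),\eta(X))$. If $\psi$ is continuous, near-minimizers of $A(\cdot,\eta(x))$ can be selected measurably from a countable dense subset of $\cS$, so $\cA^*=\EE\,A^*(\eta(X))$. Consistency is then equivalent to the statement that, for every $p$, every minimizer of $A(\cdot,p)$ predicts a label in $B(p)$.

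Taking $\eta$ and $f$ constant shows that no excess risk bound exists if, for some $p$,
\begin{equation}\label{eq:fail}
\inf\{A(\alpha,p):\alpha\in\cS,\ \pred(\alpha)\notin B(p)\}=A^*(p).
\end{equation}

\subsection{Summary of main results}

We work with a class of non-negative margin losses that contains every convex $\varphi$ with $\varphi'(0)<0$ and every continuous non-increasing $\varphi$.

\begin{itemize}
\item In Section~\ref{sec:fisher} we characterize the margin losses that give {\bfseries consistency for every loss matrix} (Theorem~\ref{thm:fisher}). This proves the conjecture of \citet{pbg} and also removes the V-shape assumption.
\item In Section~\ref{sec:offset} we prove a {\bfseries sharp excess risk bound for every loss matrix}, valid once a scalar offset is tuned (Theorem~\ref{thm:offset}). Tuning the offset on $n$ observations costs $O(n^{-1/2})$.
\item In Section~\ref{sec:nooffset} we give a {\bfseries necessary and sufficient condition for a bound without offset} (Theorem~\ref{thm:nooffset}). When a consistent convex GAT surrogate has no such bound, no convex surrogate on $\cS$ has one.
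\item In Section~\ref{sec:link} we show that, for the 0-1 loss and consistent convex $\varphi$, {\bfseries another prediction function can restore the bound} if and only if $\varphi$ is affine near $0$ (Theorem~\ref{thm:link}).
\item In Section~\ref{sec:param} we turn to {\bfseries threshold-based decision functions}. For strict V-shaped losses and $k\ge3$, every convex $\varphi$ is inconsistent, while the ramp loss is consistent for all losses and distributions (Theorem~\ref{thm:param}).
\end{itemize}

\subsection{Related work}

The binary theory is due to \citet{zhang} and \citet{bjm}. The idea of weighting binary problems by the increments of a V-shaped loss comes from \citet{li07}, and \citet{lin12} bound the ordinal excess risk by that of the weighted binary problem. Together with the binary theory, this reduction controls the excess risk by the gap to the infimum of the surrogate over all of $\RR^{k-1}$. This is enough when the order constraint is inactive, as it is for convex losses, and we claim no novelty for Eq.~\eqref{eq:convexbound} in that case. When the constraint is active, that gap stays positive even at the best decision function. Our bounds use the infimum over $\cS$.

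Other surrogates with guarantees for arbitrary losses are well known \citep{pires,rama,nowak}. These guarantees use a fixed prediction function, so by Theorem~\ref{thm:link} they cannot cover the logistic or exponential immediate threshold loss. For polyhedral surrogates, \citet{ffw24} and \citet{fw21} give prediction functions with linear bounds. The positive half of Theorem~\ref{thm:link} is an explicit result of this kind. \citet{khurana} constructed convex surrogates that are Fisher consistent but have no bound for any prediction function. The negative half of Theorem~\ref{thm:link} uses their mechanism and shows that it occurs in methods in common use. The condition in Theorem~\ref{thm:nooffset} is a form of the orderability of \citet{lambert}, which \citet{ffw20} relate to one-dimensional surrogates.

Our main tool decomposes a monotone vector into its level sets. This device is classical in isotonic regression and submodular optimization \citep{barlow,bach}. For a study of the hinge loss under monotonicity constraints, see \citet{kitagawa}. Tuning a threshold after training was analyzed in the binary case by \citet{nara}, and advocated in ordinal regression by \citet{lin06} and \citet{yamasaki}. For threshold-based decision functions, \citet{pbg} and \citet{yt} prove optimality under particular models for $\eta$. The latter also point out that most such methods are not consistent in general. Theorem~\ref{thm:param} proves this for all convex $\varphi$ and all strict V-shaped losses.

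\section{Ordinal regression models}\label{sec:models}

For a loss $\ell$ and $1\le i\le k-1$, let
$$d_i(y):=\ell(y,i+1)-\ell(y,i),\qquad u_i(y):=\max(d_i(y),0),\qquad v_i(y):=\max(-d_i(y),0),$$
and put $w_i:=u_i+v_i$ and $w:=\sum_iw_i$. Each of these is extended linearly to $\Delta^k$, for instance $u_i(p)=\sum_yp_yu_i(y)$. Thus $d_i(p)=L(i+1,p)-L(i,p)$ and $|d_i(p)|\le w_i(p)$. The \emph{GAT surrogate} is
\begin{equation}\label{eq:gat}
\psi(y,\alpha):=\sum_{i=1}^{k-1}\big(u_i(y)\varphi(\alpha_i)+v_i(y)\varphi(-\alpha_i)\big).
\end{equation}
For $\ell(y,r)=G(|y-r|)$ with $G$ non-decreasing, this is the surrogate of \citet{pbg}. The scale of our bounds is set by
$$W:=\EE\,w(Y)\ \le\ V:=\max_yw(y).$$
We assume $W>0$, since otherwise all decision functions have the same risk. The absolute error gives the \emph{all threshold} (AT) surrogate, with $W=k-1$. The 0-1 loss gives the \emph{immediate threshold} (IT) surrogate, with $u_i(p)=p_i$, $v_i(p)=p_{i+1}$ and $V\le2$.

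\begin{definition}
A continuous function $\varphi:\RR\to[0,\infty)$ is \emph{regular} if there is $T\in(0,\infty]$ such that $\varphi$ is non-increasing on $(-\infty,T)$ and, if $T$ is finite, $\varphi(t)\ge\varphi(T)$ for all $t\ge T$.
\end{definition}

Every non-negative convex $\varphi$ with $\varphi'(0)<0$ is regular: take for $T$ its smallest minimizer, or $\infty$ if it has none. The ramp loss $\min(1,\max(0,(1-t)/2))$ and the sigmoid loss $1/(1+e^t)$ are also regular.

Let $\varphi$ be regular and let $I:=[0,T]\cap\RR$. Projecting $t$ onto $[-T,T]$ increases neither $\varphi(t)$ nor $\varphi(-t)$. We call this \emph{clipping}. Applied to every coordinate, it preserves $\cS$, does not increase $A(\cdot,p)$, and leaves $\pred(\alpha-\tau)$ unchanged for $|\tau|<T$. Define
$$e(t):=\frac{\varphi(-t)+\varphi(t)}2,\qquad h(t):=\frac{\varphi(-t)-\varphi(t)}2,\qquad m:=\inf_{t\in I}e(t),\qquad\kappa:=\varphi(0)-m.$$
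The function $e$ is even and bounded below by $m$. The function $h$ is odd and non-decreasing on $[-T,T]$. We have $\kappa\ge0$, with equality when $\varphi$ is convex. In this notation,
\begin{equation}\label{eq:A}
A(\alpha,p)=\sum_{i=1}^{k-1}\big(w_i(p)e(\alpha_i)-d_i(p)h(\alpha_i)\big).
\end{equation}
For $\xi\in[0,1]$ let
\begin{equation}\label{eq:gamma}
\gamma(\xi):=\sup_{t\in I}\{\xi h(t)-e(t)+m\}=m-\inf_{t\in\RR}\Big\{\frac{1+\xi}2\varphi(t)+\frac{1-\xi}2\varphi(-t)\Big\}.
\end{equation}
This function is convex and non-decreasing, with $\gamma(0)=0$. For convex $\varphi$ with $\varphi'(0)<0$ it is the transform of \citet{bjm}. We call $\varphi$ \emph{calibrated} if $\gamma>0$ on $(0,1]$.

We record three facts. First, for $|t|\le T$ we have $e(t)+|h(t)|=\varphi(-|t|)\ge\varphi(0)$, that is,
\begin{equation}\label{eq:kappa}
\kappa-|h(t)|\le e(t)-m.
\end{equation}
Letting $e(t)\to m$ in Eq.~\eqref{eq:gamma} gives $\gamma(\xi)\ge\kappa\xi$. Second, if $\gamma(\xi_0)=0$ for some $\xi_0>0$, then $\kappa=0$ and Eq.~\eqref{eq:gamma} shows that
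\begin{equation}\label{eq:flat}
t=0\ \text{ minimizes }\ e(t)-\xi h(t)\ \text{ over $\RR$ whenever }|\xi|\le\xi_0.
\end{equation}
Since $e-\xi h\ge m$ on $(-\infty,0]$ for $\xi\in[0,1]$, it follows that our notion agrees with classification calibration in the sense of \citet{bjm}. Third, a convex $\varphi$ with $\varphi'(0)<0$ is calibrated, because $h(t)\sim|\varphi'(0)|t$ and $e(t)-m=o(t)$ as $t\downarrow0$.

\section{Consistency results}

We begin with exact minimizers. We then give excess risk bounds with and without an offset, and end with the role of the prediction function. Unless stated otherwise, the surrogate is that of Eq.~\eqref{eq:gat} and $\varphi$ is non-negative.

\subsection{Fisher consistency for arbitrary losses}\label{sec:fisher}

\begin{theorem}\label{thm:fisher}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\varphi$ be regular. The GAT surrogate is consistent for every $k$ and every loss if and only if either $\kappa>0$, or $\varphi$ is calibrated and is not constant on any neighborhood of $0$.
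\item[(b)] Let $\varphi$ be convex. If $\varphi$ is differentiable at $0$ and $\varphi'(0)<0$, the surrogate is consistent for every loss. Otherwise it is inconsistent for every strict loss.
\end{enumerate}
\end{theorem}

The last statement needs some assumption on the loss, as a constant loss shows. We prove the theorem after two lemmas. The first compares $\alpha$ with the vector obtained by opening a gap at a Bayes label.

\begin{lemma}\label{lem:main}
Let $\varphi$ be regular, $p\in\Delta^k$, $s\in B(p)$ and $t\in I$. For a clipped $\alpha\in\cS$, define $\beta\in\cS$ by
\begin{equation}\label{eq:beta}
\beta_i:=\min(\alpha_i,-t)\ \text{ for }i<s,\qquad\beta_i:=\max(\alpha_i,t)\ \text{ for }i\ge s.
\end{equation}
Then, with the integral taken in the Stieltjes sense,
\begin{equation}\label{eq:compare}
\int_{-t}^tR(\pred(\alpha-\tau),p)\,dh(\tau)\le A(\alpha,p)-A(\beta,p)+w(p)(e(t)-m).
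\end{equation}
Consequently, for every $\alpha\in\cS$,
\begin{equation}\label{eq:main}
\int_{-t}^tR(\pred(\alpha-\tau),p)\,dh(\tau)\le A(\alpha,p)-A^*(p)+w(p)(e(t)-m).
\end{equation}
\end{lemma}

\begin{proof}
We omit $p$ from the notation. By Eq.~\eqref{eq:A},
$$A(\alpha)-A(\beta)=\sum_iw_i\big(e(\alpha_i)-e(\beta_i)\big)+\sum_id_i\big(h(\beta_i)-h(\alpha_i)\big).$$
Since $\beta_i\in\{\alpha_i,t,-t\}$, the first sum is at least $-w\,(e(t)-m)$.

For the second sum, let $r(\tau):=\pred(\alpha-\tau)$. Because $\alpha$ is ordered, $\alpha_i<\tau$ if and only if $i<r(\tau)$. The measure $dh$ on $[-T,T]$ is non-negative and has no atoms, so
$$h(\beta_i)-h(\alpha_i)=\begin{cases}\ \ \int_{-T}^t\iv{i<r(\tau)}\,dh(\tau)&\text{if }i\ge s,\\[3pt]-\int_{-t}^T\iv{i\ge r(\tau)}\,dh(\tau)&\text{if }i<s.\end{cases}$$
The increments $d_i$ telescope: $\sum_{s\le i<r}d_i=R(r)$ for $r>s$, and $-\sum_{r\le i<s}d_i=R(r)$ for $r<s$. The second sum therefore equals
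$$\int_{-T}^tR(r(\tau))\iv{r(\tau)>s}\,dh(\tau)+\int_{-t}^TR(r(\tau))\iv{r(\tau)<s}\,dh(\tau).$$
Both integrands are non-negative and $R(s)=0$. Restricting both integrals to $[-t,t]$ gives
\begin{equation}\label{eq:layer}
\sum_id_i\big(h(\beta_i)-h(\alpha_i)\big)\ge\int_{-t}^tR(\pred(\alpha-\tau))\,dh(\tau).
\end{equation}
This proves Eq.~\eqref{eq:compare}. Eq.~\eqref{eq:main} follows by clipping $\alpha$ and using $A(\beta)\ge A^*$.
\end{proof}

The derivation of Eq.~\eqref{eq:layer} uses only that $h$ is continuous and non-decreasing. In particular, it holds for all $\alpha\in\cS$ and $t\ge0$ with the identity in place of $h$.

\begin{lemma}\label{lem:kappa}
If $\varphi$ is regular, then $2\kappa R(\pred(\alpha),p)\le A(\alpha,p)-A^*(p)$ for all $\alpha\in\cS$ and $p\in\Delta^k$.
\end{lemma}

\begin{proof}
We may assume that $\kappa>0$ and that $\alpha$ is clipped. Let $r=\pred(\alpha)$, $0<\varepsilon<\kappa$ and $\kappa'=\kappa-\varepsilon$. Choose $t\in I$ with $e(t)\le m+\varepsilon$, so that $h(t)\ge\kappa'$ by Eq.~\eqref{eq:kappa}. Let $\beta$ be as in Eq.~\eqref{eq:beta}, and define $b\in\cS$ by
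$$b_i:=\min(h(\alpha_i),-\kappa')\ \text{ for }i<r,\qquad b_i:=\max(h(\alpha_i),\kappa')\ \text{ for }i\ge r.$$
By Eq.~\eqref{eq:kappa}, $|b_i-h(\alpha_i)|\le e(\alpha_i)-m$. If $\beta_i=\alpha_i$, then $|\alpha_i|\ge t$ and $b_i=h(\alpha_i)$. Otherwise $e(\beta_i)\le m+\varepsilon$. Since $|d_i|\le w_i$, in both cases
$$w_ie(\alpha_i)-d_ih(\alpha_i)\ge w_i\big(e(\beta_i)-\varepsilon\big)-d_ib_i.$$
Whenever $b_i\ne h(\alpha_i)$, both numbers lie in $[-h(t),h(t)]$. Hence the vector $(h(\beta_i))_i$ is obtained from $b$ by the operation of Eq.~\eqref{eq:beta}, with $h(t)$ in place of $t$. Summing over $i$ and applying Eq.~\eqref{eq:layer} with the identity function gives
$$A(\alpha)-A(\beta)+\varepsilon w\ge\sum_id_i\big(h(\beta_i)-b_i\big)\ge\int_{-h(t)}^{h(t)}R(\pred(b-\tau))\,d\tau\ge2\kappa'R(r).$$
The last step holds because $\pred(b-\tau)=r$ for $|\tau|<\kappa'$. Use $A(\beta)\ge A^*$ and let $\varepsilon\to0$.
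\end{proof}

Two observations will be used more than once.

\begin{itemize}
\item[(O1)] For the 0-1 loss, regular $\varphi$ and $p^\circ:=(\delta_1+\delta_k)/2$, we have $A^*(p^\circ)=m$. Indeed, for clipped $\alpha$ we have $A(\alpha,p^\circ)=\frac12(\varphi(\alpha_1)+\varphi(-\alpha_{k-1}))\ge e(\alpha_1)$, with equality for constant vectors.
\item[(O2)] If $\ell$ is strict, then $d_i(i)>0>d_i(i+1)$, so $u_i(p)$ and $v_i(p)$ are positive when $p$ has full support. Take a segment of such vectors from a point near $\delta_1$ to a point near $\delta_k$. Along it, $R(1,p)$ takes arbitrarily small positive values, while all $u_i(p)$ and $v_i(p)$ stay above a positive constant.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
(a) $(\Longleftarrow)$ If $\kappa>0$, apply Lemma~\ref{lem:kappa}. Otherwise let $\alpha$ minimize $A(\cdot,p)$ and let $r=\pred(\alpha)$. Choose $a\in(0,T)$ such that $\pred(\alpha-\tau)=r$ for $-a<\tau\le0$. Since $\varphi$ is monotone and not constant on $[-a,a]$, we have $h(a)>0$. By Eq.~\eqref{eq:main}, for every $t\in I$,
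\begin{equation}\label{eq:exact}
R(r,p)\min(h(t),h(a))\le w(p)(e(t)-m).
\end{equation}
Let $0<\xi\le1/2$. Since $\gamma(\xi)>0$, some $t\in I$ satisfies $e(t)-m<\xi h(t)$. Then $h(t)>0$. Moreover $h(t)\le e(t)$ because $\varphi\ge0$, which gives $h(t)\le2m$. Hence $R(r,p)\le\xi\,w(p)\max(1,2m/h(a))$, and letting $\xi\to0$ gives $R(r,p)=0$.

$(\Longrightarrow)$ Suppose $\gamma(\xi_0)=0$ with $\xi_0>0$. Take the 0-1 loss, $k=2$ and $p_2=(1+\xi_0)/2$. By Eq.~\eqref{eq:flat}, $\alpha=0$ is a minimizer, and it predicts $1\notin B(p)$. Suppose instead that $\kappa=0$ and $\varphi$ is constant on $[-a,a]$. Take the 0-1 loss and $k=3$. By (O1), $(-a,a)$ minimizes $A(\cdot,p^\circ)$, and it predicts $2\notin B(p^\circ)$.

(b) The first statement follows from (a).\footnote{Its pointwise form also holds for convex $\varphi$ that are unbounded below. Lemma~\ref{lem:main} does not use $\varphi\ge0$, and it suffices to divide Eq.~\eqref{eq:exact} by $t$ and let $t\downarrow0$.} For the second, suppose that the surrogate is consistent for a strict loss. Then $0$ does not minimize $\varphi$, since otherwise $\alpha=0$ would minimize $A(\cdot,\delta_k)$. So $\varphi$ is not constant, and $e(t)\to\infty$ as $|t|\to\infty$. Thus $A(\cdot,p)$ is coercive when $p$ has full support.

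Take $p$ as in (O2) with $R(1,p)>0$, and let $\alpha$ be a minimizer. By consistency $r=\pred(\alpha)$ belongs to $B(p)$, so $r>1$. Raising $\alpha_1,\dots,\alpha_{r-1}$ by a small common amount keeps $\alpha$ in $\cS$. The right derivative of the convex function $u_i\varphi(t)+v_i\varphi(-t)$ at $\alpha_i<0$ is at most its left derivative at $0$. Optimality therefore gives
$$0\le\sum_{i<r}\big(u_i(p)\varphi'_-(0)-v_i(p)\varphi'_+(0)\big)\le-\varphi'_+(0)R(1,p)-\big(\varphi'_+(0)-\varphi'_-(0)\big)u_1(p).$$
Letting $R(1,p)\to0$ shows that $\varphi'_+(0)=\varphi'_-(0)$. The same inequality then gives $\varphi'(0)\le0$, and $\varphi'(0)\ne0$ because $0$ does not minimize $\varphi$.
\end{proof}

\subsection{Excess risk bounds with an offset}\label{sec:offset}

Lemma~\ref{lem:main} controls the average risk of the shifted vectors $\alpha-\tau$. This leads us to consider
$$\cE(f):=\inf_{\tau\in\RR}\cL(f-\tau)-\cL^*.$$
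The offset $\tau$ is a single number, shared by all coordinates and all inputs.

\begin{theorem}[Excess risk bound for every loss]\label{thm:offset}
Let $\varphi$ be regular. For every loss, every distribution and every decision function $f$, we have $\cE(f)\le W/2$ and
\begin{equation}\label{eq:offset}
\gamma\Big(\frac{2\,\cE(f)}W\Big)\le\frac{\cA(f)-\cA^*}W.
\end{equation}
\end{theorem}

\begin{proof}
By telescoping, $R(1,p)+R(k,p)\le\sum_i|d_i(p)|\le w(p)$. Letting $\tau\to\pm\infty$ gives $2\cE(f)\le W$. Now apply Eq.~\eqref{eq:main} with $\alpha=f(X)$ and $p=\eta(X)$, and take expectations. By Fubini's theorem, for every $t\in I$,
$$2h(t)\,\cE(f)\le\int_{-t}^t\big(\cL(f-\tau)-\cL^*\big)\,dh(\tau)\le\cA(f)-\cA^*+W(e(t)-m).$$
Move the last term to the left, divide by $W$ and take the supremum over $t$.
\end{proof}

Since $\gamma$ is convex and $\gamma(0)=0$, we may replace $W$ by any larger number. For the IT surrogate this gives
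\begin{equation}\label{eq:it}
2\gamma(\cE(f))\le\cA(f)-\cA^*\qquad\text{for every }k.
\end{equation}

\noindent{\bfseries Examples}. The following bounds hold for every loss matrix.
\begin{itemize}
\item \emph{Hinge}: $\gamma(\xi)=\xi$, so $\cE(f)\le\frac12(\cA(f)-\cA^*)$.
\item \emph{Squared and squared hinge}: $\gamma(\xi)=\xi^2$, so $\cE(f)\le\frac12\sqrt{W(\cA(f)-\cA^*)}$.
\item \emph{Logistic and exponential}: $\gamma(\xi)\ge\xi^2/2$, so $\cE(f)\le\sqrt{W(\cA(f)-\cA^*)/2}$.
\item \emph{Ramp and sigmoid}: $\gamma(\xi)=\xi/2$, so $\cE(f)\le\cA(f)-\cA^*$.
\end{itemize}

\begin{proposition}[Sharpness]
Let $\varphi$ be regular and $0<\xi<1$. Consider the absolute error with any $k$, or the 0-1 loss with $k$ odd. There are a distribution and decision functions $f^n$ with $2\cE(f^n)/W=\xi$ and $(\cA(f^n)-\cA^*)/W\to\gamma(\xi)$. For the 0-1 loss these distributions have $W\to2$ as $k\to\infty$, so Eq.~\eqref{eq:it} is sharp among bounds that do not depend on $k$.
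\end{proposition}

\begin{proof}
For the absolute error, let $\eta(X)$ take the two values $\frac{1\pm\xi}2\delta_1+\frac{1\mp\xi}2\delta_k$ with equal probability. For the 0-1 loss, let $\eta$ be constant with $\eta_y\propto\rho^{|y-(k+1)/2|}$, where $\rho=(1-\xi)/(1+\xi)$. In this case $W=2-2\eta_1\to2$.

In both cases $\EE\sum_id_i(Y)=0$. Moreover, for each value $p$ of $\eta$ there is a label $s$ such that $d_i(p)=-\xi w_i(p)$ for $i<s$ and $d_i(p)=\xi w_i(p)$ for $i\ge s$. Minimizing Eq.~\eqref{eq:A} term by term, with vectors of the form $(-t,\dots,-t,t,\dots,t)$, gives $\cA^*=W(m-\gamma(\xi))$.

Let $f^n\equiv(t_n,\dots,t_n)$ with $e(t_n)\to m$. Then $\cA(f^n)=We(t_n)\to Wm$. Every shift of $f^n$ predicts either always $1$ or always $k$. These two rules have equal excess risks, whose sum is $\xi W$. Hence $\cE(f^n)=\xi W/2$.
\end{proof}

The best offset depends on $P$, but it can be estimated on held-out data.

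\begin{proposition}
Fix $f$, and let $\hat\tau$ minimize the empirical risk of $f-\tau$ on $n$ independent observations from $P$. Then $\EE\,\cL(f-\hat\tau)-\cL^*\le\cE(f)+6V/\sqrt n$.
\end{proposition}

\begin{proof}
We have
$$\ell(Y,\pred(f(X)-\tau))=\ell(Y,1)+\sum_iu_i(Y)\iv{f_i(X)<\tau}-\sum_iv_i(Y)\iv{f_i(X)<\tau},$$
and the first term does not depend on $\tau$. Given $(X,Y)$, let $Z$ equal $f_i(X)$ with probability $u_i(Y)/V$, and $+\infty$ with the remaining probability. The first sum is then $V\Pr(Z<\tau\mid X,Y)$.

By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, the uniform distance between an empirical distribution function and its mean exceeds $x$ with probability at most $2\exp(-2nx^2)$. Its expectation is thus at most $\sqrt{\pi/(2n)}$. By Jensen's inequality, the empirical mean of the first sum has expected uniform deviation at most $V\sqrt{\pi/(2n)}$. The same holds for the second sum. Empirical minimization loses at most twice the total deviation, and $4\sqrt{\pi/2}<6$.
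\end{proof}

Thus, for calibrated $\varphi$, any procedure whose surrogate risk tends to $\cA^*$ reaches the Bayes risk in the limit, for every loss, once it is followed by this one-dimensional search.

\subsection{Excess risk bounds without an offset}\label{sec:nooffset}

The offset cannot be omitted in general. For the IT surrogate with $k=3$ and a consistent convex $\varphi$, observation (O1) shows that $(-t,t)$ becomes optimal at $p^\circ$ as $t\downarrow0$. Yet this vector predicts a label of probability zero. We now determine exactly when such a failure occurs.

\begin{definition}
A loss is \emph{convexifiable} if there are $\lambda_1,\dots,\lambda_{k-2}>0$ such that $d_{i+1}(y)\ge\lambda_id_i(y)$ for all $i$ and $y$.
\end{definition}

Equivalently, the labels can be placed at points $z_1<\dots<z_k$ so that every map $z_r\mapsto\ell(y,r)$ extends to a convex function. The numbers $\lambda_i$ are the ratios of consecutive spacings. For such a loss, $R(\cdot,p)$ is non-increasing up to any Bayes label and non-decreasing after it.

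\begin{theorem}\label{thm:nooffset}
Let $\varphi$ be regular and let $\ell$ be strict. The GAT surrogate admits an excess risk bound if and only if (i) $\kappa>0$, or (ii) $\varphi$ is calibrated and $\ell$ is convexifiable. In these two cases we have, respectively,
\begin{align}
2\kappa\big(\cL(f)-\cL^*\big)&\le\cA(f)-\cA^*,\label{eq:linear}\\
W\gamma\Big(\frac{\cL(f)-\cL^*}W\Big)&\le\cA(f)-\cA^*.\label{eq:convexbound}
\end{align}
Neither inequality requires $\ell$ to be strict.
\end{theorem}

The necessity rests on the following lemma.

\begin{lemma}\label{lem:hole}
If $\ell$ is strict and not convexifiable, there are $p\in\Delta^k$ and labels $r_1<r<r_2$ such that $r_1,r_2\in B(p)$ and $r\notin B(p)$.
\end{lemma}

\begin{proof}
Fix an index $i$ for which no $\lambda_i$ exists. Suppose that the convex set $\{(d_i(q),d_{i+1}(q)):q\in\Delta^k\}$ misses the open quadrant $(0,\infty)\times(-\infty,0)$. By separation there are $\mu,\nu\ge0$, not both zero, with $\mu d_i(y)\le\nu d_{i+1}(y)$ for all $y$. Since $d_i(i)>0$ we have $\nu>0$, and since $d_{i+1}(i+2)<0$ we have $\mu>0$. Then $\lambda_i=\mu/\nu$ contradicts the choice of $i$.

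So for some $q$ the label $r=i+1$ is strictly worse than both of its neighbors. Suppose that $B(q)$ contains a label below $r$; the other case is symmetric. Along the segment from $q$ to $\delta_{r+1}$, the label $r$ stays strictly worse than $r+1$. The continuous function $\min_{j<r}L(j,\cdot)-\min_{j>r}L(j,\cdot)$ is non-positive at $q$ and positive at $\delta_{r+1}$. Any zero $p$ of this function on the segment has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nooffset}]
$(\Longleftarrow)$ Eq.~\eqref{eq:linear} follows from Lemma~\ref{lem:kappa} by taking expectations. If $\ell$ is convexifiable, then $R(\pred(\alpha-\tau),p)\ge R(\pred(\alpha),p)$ either for all $\tau\ge0$ or for all $\tau\le0$. So Eq.~\eqref{eq:main} gives
$$h(t)R(\pred(\alpha),p)\le A(\alpha,p)-A^*(p)+w(p)(e(t)-m).$$
Taking expectations and then the supremum over $t\in I$ yields Eq.~\eqref{eq:convexbound}. This is an excess risk bound when $\varphi$ is calibrated.

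$(\Longrightarrow)$ Suppose that neither condition holds. Then $\kappa=0$, and by Eq.~\eqref{eq:compare} the operation of Eq.~\eqref{eq:beta} with $t=0$ does not increase $A(\cdot,p)$ on clipped vectors. We verify Eq.~\eqref{eq:fail} in two cases.
\begin{itemize}
\item \emph{$\ell$ is not convexifiable.} Take $p,r_1,r,r_2$ from Lemma~\ref{lem:hole} and a clipped near-minimizer of $A(\cdot,p)$. Apply the operation with $s=r_1$ and then with $s=r_2$. The result is a near-minimizer whose coordinates vanish for $r_1\le i<r_2$. Lowering the coordinates $i<r$ by a small common amount gives a near-minimizer in $\cS$ that predicts $r$.
\item \emph{$\ell$ is convexifiable and $\gamma(\xi_0)=0$ for some $\xi_0>0$.} By (O2) there is $p$ with $0<R(1,p)\le\xi_0\min_iw_i(p)$. Let $s\in B(p)$. Since $R(\cdot,p)$ is non-increasing up to $s$, we have $|d_i(p)|\le R(1,p)\le\xi_0w_i(p)$ for $i<s$. Apply the operation to a clipped near-minimizer, and then set the coordinates $i<s$ to zero. The result lies in $\cS$, is a near-minimizer by Eq.~\eqref{eq:flat}, and predicts $1\notin B(p)$.\qedhere
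\end{itemize}
\end{proof}

For the losses considered by \citet{pbg}, the criterion is explicit.

\begin{corollary}
Let $\ell(y,r)=G(|y-r|)$, with $c_j:=G(j)-G(j-1)\ge0$ and $c_1>0$. Let $\varphi$ be convex with $\varphi'(0)<0$. The GAT surrogate admits an excess risk bound if and only if $c_1,\dots,c_{k-1}$ are positive and
$$c_{a+1}c_{b+1}\ge c_ac_b\qquad\text{for all }a,b\ge1\text{ with }a+b\le k-1.$$
\end{corollary}

\begin{proof}
We have $d_i(y)=c_{i-y+1}$ for $y\le i$ and $d_i(y)=-c_{y-i}$ for $y>i$. The conditions on $\lambda_i$ are therefore $c_{a+1}\ge\lambda_ic_a$ for $1\le a\le i$, and $\lambda_ic_{b+1}\ge c_b$ for $1\le b\le k-1-i$. The first family forces every $c_j$ to be positive. Eliminating $\lambda_i$ gives the stated inequalities.
\end{proof}

For $k\ge3$ there is thus no bound for the 0-1 loss, for $|y-r|^a$ with $0<a<1$, or for $\min(|y-r|,M)$ with $0<M\le k-2$. The next result shows that the obstruction comes from convexity itself.

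\begin{proposition}
Let $\ell$ be strict and not convexifiable. With the prediction function $\pred$, no surrogate $\psi:\cY\times\cS\to[0,\infty)$ that is convex in $\alpha$ admits an excess risk bound.
\end{proposition}

\begin{proof}
Suppose that a bound exists, and take $p,r_1,r,r_2$ from Lemma~\ref{lem:hole}. For $0<\varepsilon<1$, the only Bayes label of $p^\varepsilon=(1-\varepsilon)p+\varepsilon\delta_{r_1}$ is $r_1$. So there is $\alpha^\varepsilon$ that predicts $r_1$ and satisfies $A(\alpha^\varepsilon,p^\varepsilon)\le A^*(p^\varepsilon)+\varepsilon$. For every fixed $\alpha$ we have $(1-\varepsilon)A(\alpha^\varepsilon,p)\le A(\alpha,p^\varepsilon)+\varepsilon$. Hence $A(\alpha^\varepsilon,p)\to A^*(p)$ as $\varepsilon\to0$. In the same way we obtain $\beta^\varepsilon$ that predicts $r_2$, with $A(\beta^\varepsilon,p)\to A^*(p)$.

Since $\beta^\varepsilon_r<0\le\alpha^\varepsilon_r$, some convex combination $\omega^\varepsilon$ of these two vectors has $\omega^\varepsilon_r=0$. Let $\zeta_i=i-r+1/2$. The vector $(1-\varepsilon)\omega^\varepsilon+\varepsilon\zeta$ predicts $r$, and by convexity its surrogate risk at $p$ tends to $A^*(p)$. This is Eq.~\eqref{eq:fail}, a contradiction.
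\end{proof}

\subsection{Extension to other prediction functions}\label{sec:link}

One might hope to avoid the offset by replacing $\pred$ with another fixed map $\cS\to\cY$. For the 0-1 loss this works with the hinge loss, but not with the logistic, exponential, squared or squared hinge losses.

\begin{theorem}\label{thm:link}
Let $\varphi$ be convex with $\varphi'(0)<0$, and let $k\ge3$. The IT surrogate admits an excess risk bound for the 0-1 loss with some prediction function if and only if $\varphi$ is affine on an interval $[-t,t]$ with $t>0$. In that case there is a prediction function for which, for every loss, the GAT surrogate satisfies
$$\cL(f)-\cL^*\le\frac k{2t|\varphi'(0)|}\big(\cA(f)-\cA^*\big).$$
\end{theorem}

\begin{proof}
$(\Longleftarrow)$ Here $t\in I$, $e(t)=m$ and $dh=|\varphi'(0)|\,d\tau$ on $[-t,t]$. Predict the label that $\tau\mapsto\pred(\alpha-\tau)$ takes on the longest subinterval of $[-t,t]$, choosing the smallest label in case of a tie. This subinterval has length at least $2t/k$, so the bound follows from Eq.~\eqref{eq:main}.

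$(\Longrightarrow)$ Suppose that $\varphi$ is affine on no such interval. For small $t>0$ we then have $\varphi'_+(-t)<\varphi'_+(t)<0$. So $\rho:=\varphi'_+(t)/\varphi'_+(-t)$ lies in $(0,1)$, and $t$ minimizes $x\mapsto\varphi(x)+\rho\varphi(-x)$. Let $p_y\propto\rho^{|y-2|}$. The vector $\alpha^t=(-t,t,\dots,t)$ minimizes each term $p_i\varphi(\alpha_i)+p_{i+1}\varphi(-\alpha_i)$ of $A(\cdot,p)$, and $B(p)=\{2\}$. Any prediction function with an excess risk bound must therefore send $\alpha^t$ to $2$. But by (O1), $A(\alpha^t,p^\circ)=\varphi(-t)\to A^*(p^\circ)$ as $t\downarrow0$, while $R(2,p^\circ)=1/2$.
\end{proof}

\section{Threshold-based decision functions}\label{sec:param}

Implementations usually learn one score function and one vector of thresholds. Let $\cF$ be the class of decision functions $f(x)=\theta-g(x)$, with $\theta\in\cS$ and $g:\cX\to\RR$ measurable. As in \citet{pbg}, a surrogate is \emph{$\cF$-consistent} if, for every $P$, every minimizer of $\cA$ over $\cF$ minimizes $\cL$ over $\cF$. Taking $\theta_i=i+1/2$ and $g(x)=\min B(\eta(x))$ shows that $\inf_\cF\cL=\cL^*$.

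\begin{theorem}\label{thm:param}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge3$ and let $\ell$ be strict and V-shaped. There is no convex $\varphi$ for which the GAT surrogate is $\cF$-consistent.
\item[(b)] Let $\varphi$ be continuous, non-increasing and not constant on any neighborhood of $0$, with $\varphi(t)+\varphi(-t)$ constant. Then $\inf_\cF\cA=\cA^*$ for every loss and every $P$. Hence the surrogate is $\cF$-consistent, and Theorem~\ref{thm:offset} holds with $\inf_\cF\cA$ in place of $\cA^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that the surrogate is $\cF$-consistent. Constant functions belong to $\cF$, so it is consistent, and $c:=-\varphi'(0)>0$ by Theorem~\ref{thm:fisher}. Let $T$ be the smallest minimizer of $\varphi$, or $\infty$ if there is none. Recall that $A(\cdot,p)$ is coercive when $p$ has full support.

\emph{Step 1: one vector of thresholds must serve a dense set of conditional laws.} Fix $p^0$ of full support with $B(p^0)=\{1\}$, and let $\alpha$ minimize $A(\cdot,p^0)$. Consistency gives $\alpha_1\ge0$. If exactly $j\ge1$ coordinates were zero, raising them together would change $A$ at the rate $-cR(j+1,p^0)<0$. So $\alpha_1>0$. Also $\alpha_{k-1}\le T$, since otherwise clipping would strictly decrease $v_{k-1}(p^0)\varphi(-\alpha_{k-1})$. Hence every minimizer satisfies $\alpha_{k-1}-\alpha_1<T$.

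Let $(p^n)_{n\ge1}$ be a dense sequence in $\Delta^k$ of vectors with full support. Put
$$J_n(\theta):=\min_{g\in\RR}A(\theta-g,p^n)\quad(n\ge0),\qquad J:=\sum_{n\ge1}2^{-n}J_n.$$
These functions are convex on $\RR^{k-1}$ and lie between $0$ and $\max_y\psi(y,\theta)$, so they are continuous. On $\Theta=\{\theta\in\cS:\theta_1=0\}$ the function $J_0$ is coercive, and its minimizers satisfy $\theta_{k-1}<T$. For $0<\varepsilon<1$, the function $(1-\varepsilon)J_0+\varepsilon J$ has a minimizer on $\Theta$. As $\varepsilon\to0$, these minimizers stay bounded and their limit points minimize $J_0$. We may thus fix $\varepsilon$ and a minimizer $\theta$ with $\theta_{k-1}<T$.

Choose distinct points $x_0,x_1,\dots$ with $\eta(x_n)=p^n$. Give mass $1-\varepsilon$ to $x_0$ and mass $\varepsilon2^{-n}$ to $x_n$ for $n\ge1$. The vector $\theta$, together with any scores attaining the minima $J_n(\theta)$, minimizes $\cA$ over $\cF$. By $\cF$-consistency,
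\begin{equation}\label{eq:dense}
\pred(\theta-g)\in B(p^n)\quad\text{for every $n$ and every minimizer $g$ of }A(\theta-\cdot\,,p^n).
\end{equation}

\emph{Step 2: the boundary between the first two labels.} For $i=1,2$, let $D_i(p)$ be the right derivative of the convex function $g\mapsto A(\theta-g,p)$ at $\theta_i$. It is a linear form in $p$, and $D_2\ge D_1$ on $\Delta^k$. Let
$$M_i(p):=\min_{r>i}L(r,p)-\min_{r\le i}L(r,p).$$
We have $\pred(\theta-g)\le i$ if and only if $g\le\theta_i$. By Eq.~\eqref{eq:dense}, $M_i(p^n)>0$ implies $D_i(p^n)\ge0$, and $M_i(p^n)<0$ implies $D_i(p^n)<0$. In particular $D_i\neq0$, and by density $M_iD_i\ge0$ on $\Delta^k$.

In the relative interior of $\Delta^k$, both $D_i$ and $M_i$ take both signs near each of their zeros. For $D_i$ this follows from linearity. For $M_i$ it follows by moving toward $\delta_r$, for a Bayes label $r$ on either side. Therefore $D_i$ and $M_i$ have the same sign and the same zeros in the relative interior.

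Near $\delta_1$ both forms are positive, and near $\delta_2$ we have $D_1<0<D_2$. So $D_1$ has zeros in the relative interior, and $D_2$ is not a multiple of $D_1$. It follows that $D_2>0$ on a non-empty relatively open subset of these zeros. There $M_1=0<M_2$, so $B(p)=\{1,2\}$ and $d_1(p)=0$. This subset spans the kernel of $D_1$, and $d_1\ne0$. Hence $D_1=\mu d_1$ for some $\mu\in\RR$.

\emph{Step 3: contradiction.} Evaluating $D_1=\mu d_1$ at $\delta_y$ and using $\theta_1=0$ gives
$$(\mu-c)\,d_1(y)=\sum_{j=2}^{k-1}\big(-u_j(y)\varphi'_-(\theta_j)+v_j(y)\varphi'_+(-\theta_j)\big).$$
Since $0\le\theta_j<T$, we have $\varphi'_-(\theta_j)\le0$ and $\varphi'_+(-\theta_j)\le-c$. For $y=2$, the V-shape gives $v_j(2)=0$ for $j\ge2$, so the right side is non-negative. As $d_1(2)<0$, we get $\mu\le c$. For $y=k$, we have $u_j(k)=0$ for all $j$ and $v_{k-1}(k)>0$, so the right side is negative. But $\mu\le c$ and $d_1(k)\le0$ make the left side non-negative.

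(b) Here $e\equiv m$, so Eq.~\eqref{eq:A} is affine in the values $h(\alpha_i)$, a familiar feature of symmetric losses \citep{charoen}. The function $h$ increases to a limit $H\in(0,m]$, and $\gamma(\xi)=H\xi$. Let $s\in B(p)$. Apply Eq.~\eqref{eq:layer} with the identity function to the vector $(h(\alpha_i))_i$ and $t=H$. This gives, for all $\alpha\in\cS$,
$$A(\alpha,p)\ge m\,w(p)+H\sum_{i<s}d_i(p)-H\sum_{i\ge s}d_i(p).$$
Let $s(x)=\min B(\eta(x))$ and $f^n_i(x)=n(i+1/2-s(x))$. Then $f^n\in\cF$, and $A(f^n(x),\eta(x))$ converges to this lower bound for every $x$. Bounded convergence gives $\cA(f^n)\to\cA^*$. The remaining claims follow from Theorems~\ref{thm:fisher} and~\ref{thm:offset}.
\end{proof}

Part (b) covers the ramp and sigmoid losses. For the ramp loss the infimum over $\cF$ is attained, by $f^n$ with $n=2$.

\section{Conclusions}

We have shown that the derivative condition of \citet{pbg} gives Fisher consistency for every loss matrix, and we have extended the characterization to all regular margin losses. Fisher consistency does not by itself control approximate minimizers. For a consistent convex margin loss and a strict target loss, an excess risk bound exists exactly when the target loss is convexifiable, which excludes the immediate threshold methods. Tuning one scalar offset removes this restriction and yields a sharp bound for every loss.

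Two questions remain. The first is to characterize consistency for margin losses that are not regular. The second is to determine for which losses, among those that are not convexifiable, a smooth convex GAT surrogate has an excess risk bound with some other fixed prediction function. Theorem~\ref{thm:link} answers this for the 0-1 loss.

\begin{thebibliography}{99}

\bibitem[\'Avila Pires et~al.(2013)]{pires}
B.~\'Avila Pires, C.~Szepesv\'ari, and M.~Ghavamzadeh. Cost-sensitive multiclass classification risk bounds. In \emph{ICML}, 2013.

\bibitem[Bach(2013)]{bach}
F.~Bach. Learning with submodular functions: A convex optimization perspective. \emph{Foundations and Trends in Machine Learning}, 2013.

\bibitem[Barlow et~al.(1972)]{barlow}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem[Bartlett et~al.(2006)]{bjm}
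P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 2006.

\bibitem[Charoenphakdee et~al.(2019)]{charoen}
N.~Charoenphakdee, J.~Lee, and M.~Sugiyama. On symmetric losses for learning from corrupted labels. In \emph{ICML}, 2019.

\bibitem[Chu and Keerthi(2005)]{chu}
W.~Chu and S.~S. Keerthi. New approaches to support vector ordinal regression. In \emph{ICML}, 2005.

\bibitem[Finocchiaro et~al.(2020)]{ffw20}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner. Embedding dimension of polyhedral losses. In \emph{COLT}, 2020.

\bibitem[Finocchiaro et~al.(2024)]{ffw24}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. \emph{Journal of Machine Learning Research}, 25(63):1--60, 2024.

\bibitem[Frongillo and Waggoner(2021)]{fw21}
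R.~Frongillo and B.~Waggoner. Surrogate regret bounds for polyhedral losses. In \emph{NeurIPS}, 2021.

\bibitem[Khurana et~al.(2025)]{khurana}
D.~Khurana, A.~Thilagar, D.~Kimpara, and R.~Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

\bibitem[Kitagawa et~al.(2021)]{kitagawa}
T.~Kitagawa, S.~Sakaguchi, and A.~Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021.

\bibitem[Lambert(2011)]{lambert}
N.~S. Lambert. Elicitation and evaluation of statistical forecasts. Preprint, 2011.

\bibitem[Li and Lin(2007)]{li07}
L.~Li and H.-T. Lin. Ordinal regression by extended binary classification. In \emph{Advances in Neural Information Processing Systems 19}, 2007.

\bibitem[Lin and Li(2006)]{lin06}
H.-T. Lin and L.~Li. Large-margin thresholded ensembles for ordinal regression: Theory and practice. In \emph{ALT}, 2006.

\bibitem[Lin and Li(2012)]{lin12}
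H.-T. Lin and L.~Li. Reduction from cost-sensitive ordinal ranking to weighted binary classification. \emph{Neural Computation}, 2012.

\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 1990.

\bibitem[Narasimhan and Agarwal(2013)]{nara}
H.~Narasimhan and S.~Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. In \emph{NIPS}, 2013.

\bibitem[Nowak-Vila et~al.(2019)]{nowak}
A.~Nowak-Vila, F.~Bach, and A.~Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

\bibitem[Pedregosa et~al.(2017)]{pbg}
F.~Pedregosa, F.~Bach, and A.~Gramfort. On the consistency of ordinal regression methods. \emph{Journal of Machine Learning Research}, 18(55):1--35, 2017. arXiv:1408.2327.

\bibitem[Ramaswamy and Agarwal(2016)]{rama}
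H.~G. Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{Journal of Machine Learning Research}, 2016.

\bibitem[Rennie and Srebro(2005)]{rennie}
J.~D.~M. Rennie and N.~Srebro. Loss functions for preference levels: Regression with discrete ordered labels. In \emph{IJCAI Workshop on Advances in Preference Handling}, 2005.

\bibitem[Yamasaki(2023)]{yamasaki}
R.~Yamasaki. Optimal threshold labeling for ordinal regression methods. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Yamasaki and Tanaka(2024)]{yt}
R.~Yamasaki and T.~Tanaka. Remarks on loss function of threshold method for ordinal regression problem. arXiv:2405.13288, 2024.

\bibitem[Zhang(2004)]{zhang}
T.~Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 2004.

\end{thebibliography}
\end{document}
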